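# Exact maximum-likelihood detection by multipath matching pursuit and shallow tree search: sharp RIP-based thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** The multipath matching pursuit (MMP) grows a tree with $L$ branches per node in search of the $K$-element support with the minimal residual. Its known guarantees apply only when this support is the true one. We determine when the MMP finds it in Gaussian noise of level $\sigma$, whether or not it is the true support, and how much computation the task requires. Let the sensing matrix have $N$ unit columns, let $K=\lfloor N^\theta\rfloor$ with $0<\theta<1$, and put $a_*(u)=\sqrt{\log u}+\sqrt{\log u+2\log(N/K)}$. For $L=\lfloor N^\gamma\rfloor$ with $0<\gamma<\theta$, and a restricted isometry constant (RIC) at most a sufficiently small multiple of $\sqrt{L/K}$, the worst-case threshold of the MMP on the minimum signal magnitude is $\sigma a_*(\min\{L,K/L\})$ to first order. For a sufficiently small constant RIC, a tree of polynomial size finds the same support above $\sigma a_*(K)$. Below that level the task is NP-hard under randomized reductions, and we determine its exponential complexity as the RIC tends to zero, assuming the randomized exponential time hypothesis. Both thresholds lie below the threshold for exact support recovery.

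**Keywords** compressed sensing (CS), multipath matching pursuit (MMP), maximum-likelihood detection, best subset selection, restricted isometry property (RIP), computational threshold

## 1 Introduction

Compressed sensing (CS) reconstructs a sparse signal from few linear measurements [1]. We consider
$$y=\Phi x+v,\qquad v\sim N(0,\sigma^2I_M),\tag{1}$$
where $\Phi=[\phi_1,\dots,\phi_N]\in\mathbb R^{M\times N}$ has unit columns and $x$ has support $T$ with $|T|=K$. Both $\Phi$ and $x$ are deterministic. The smallest nonzero magnitude in $x$ is $x_{\min}$. The RIC $\delta_k$ is the least number such that $\big|\|\Phi u\|_2^2-\|u\|_2^2\big|\le\delta_k\|u\|_2^2$ for all $k$-sparse $u$.

Let $P_S^\perp$ project onto the orthogonal complement of the columns indexed by $S$, and put $R(S)=\|P_S^\perp y\|_2^2$. The maximum-likelihood (ML) support, also called the best subset, is
$$\hat T=\arg\min_{|S|=K}R(S).\tag{2}$$
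Computing it is NP-hard for general matrices [2]. The orthogonal matching pursuit (OMP) approaches (2) along one greedy path. The MMP of Kwon, Wang and Shim [3] follows $L$ branches at every step and keeps the leaf with the minimal residual.

Zhao, Bai and Tao [4] proved that the MMP succeeds without noise if $\delta_{K+L}<\sqrt L/(\sqrt K+\sqrt L)$. Li, Wang and Yuan [5] obtained the sharp bound $\sqrt{L/(K+L)}$. In noise, the analysis of [4] shows first that $T$ is a leaf and then that $T=\hat T$. For Gaussian noise it requires $x_{\min}$ of order $\sigma\sqrt M$. These results concern the full tree, with up to $L^K$ leaves [6], and [4] closes by asking about pruned trees.

Elsewhere, much is known about when $\hat T=T$ and how to find $T$ efficiently in that case [7–9]. For binary MIMO detection, a recent polynomial-time method reaches the level at which ML detection becomes error-free [10]. Below exact recovery, optimal Hamming error rates are known for orthogonal or sparse Gram matrices [11,12], but by methods that do not solve (2). The optimality certificates of [13] need a gap between the fitted coefficients and the residual correlations. We know of no earlier sharp threshold for solving (2) in the range where $\hat T\ne T$.

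This paper gives two such thresholds. Suppose that $x_{\min}\ge a\sigma$, and define $p\in(0,1]$ by
$$a=\sqrt{2\log(1/p)}+\sqrt{2\log\frac N{Kp}},\tag{3}$$
with $p=1$ if $a\le\sqrt{2\log(N/K)}$. If all nonzero entries have magnitude $a\sigma$, then $\hat T$ misses about $Kp$ true indices (Lemma 3). The value $p=u^{-1/2}$ corresponds to
$$a=a_*(u):=\sqrt{\log u}+\sqrt{\log u+2\log(N/K)}.$$

Let $\delta$ bound the RIC, and assume that it is small and that $K\le N^\theta$ (Assumption A). Up to factors $N^{O(\epsilon)}$, we prove the following.

- The MMP outputs $\hat T$ with $\delta^2K+\delta Kp$ branches. The second term can be dropped when $\delta^2Kp^2\ll1$ (Theorem 1). It is necessary when $\delta^2Kp^2\gg1$ (Theorem 2).
- A tree of depth $1+\delta^2Kp^2$, which both adds and deletes indices, also outputs $\hat T$ (Theorem 3).
- For constant $\delta$ and $Kp^2\gg1$, every algorithm needs time $\exp(Kp^2)$, assuming the randomized exponential time hypothesis (Theorem 4).

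For $K=\lfloor N^\theta\rfloor$, these results give the following first-order thresholds.

| Task | RIC | Threshold on $x_{\min}/\sigma$ |
|---|---|---|
| Recover $T$ exactly (known [11]) | $0$ | $a_*(K^2)$ |
| Compute $\hat T$ in polynomial time, if NP $\not\subseteq$ BPP | small constant | $a_*(K)$ |
| Obtain $\hat T$ from the MMP, $L=\lfloor N^\gamma\rfloor$, $0<\gamma<\theta$ | small multiple of $\sqrt{L/K}$ | $a_*(\min\{L,K/L\})$ |

In particular, for a small constant RIC, exact ML detection remains tractable until it makes about $\sqrt K$ errors.

Several tools are borrowed. Shifting noise coordinates to exclude near ties comes from smoothed analysis [14]. Two-stage exposure of randomness is the sprinkling method of random graph theory. The use of the $\infty\to2$ norm and Pietsch factorization for random submatrices follows Bourgain and Tzafriri, as presented in [15]. The main new ingredients are a product inequality (Lemma 2) and a self-bounding estimate for the number of local minima (Appendix C).

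Section 2 describes the algorithms and states the lemmas, which are proved in the appendices. Section 3 contains the main results, and Section 4 concludes.

## 2 The algorithms and some consequences of RIP

### 2.1 The MMP and a shallow tree search

The MMP starts from the empty set. A candidate $S$ has $L$ children, each obtained by adding one of the $L$ indices $j\notin S$ with the largest $|\phi_j^*P_S^\perp y|$. After $K$ levels, the candidate with the minimal residual is returned. Hence the MMP outputs $\hat T$ exactly when $\hat T$ is a candidate.

We also study the following search, in the style of the local combinatorial methods of [16].

**Algorithm 1** Shallow tree search

*Input:* $y$, $\Phi$, $K$, $\sigma$ and a depth $r$.

1. Run the OMP for $30K$ iterations, obtaining $S_{\rm omp}$.
2. For each multiple $\lambda$ of $N^{-2}$ in $[1,3\sqrt{\log N}]$, put $F_\lambda(S)=R(S)/\sigma^2+\lambda^2|S|$. Starting from $S_{\rm omp}$, add or delete one index as long as this lowers $F_\lambda$ by more than $N^{-2}$, at most $N^4$ times. Call the result $S_\lambda$.
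3. From each $S_\lambda$, grow a tree of depth $r$ in which each edge adds or deletes one index.

*Output:* the $K$-element node with the minimal residual.

The algorithm uses $MN^{r+O(1)}$ arithmetic operations.

### 2.2 Assumptions and properties of RIP

Fix $\theta\in(0,1)$. Positive constants $C,c,C_1,\dots,C_4$ depend only on $\theta$, and $C,c$ may change from line to line. A large constant $C_0$ is chosen after these, and then $\epsilon_0$ and $N_0$.

**Assumption A.** The model is (1), with $x_{\min}\ge a\sigma$, $N\ge N_0$, $2\le K\le N^\theta$, and
$$\frac{\log\log N}{\log N}\le\epsilon\le\epsilon_0,\qquad \delta_K\le\delta\le\min\{\epsilon^4,\;N^{-C_0\epsilon}/p\}.$$

A fixed $\epsilon$ allows a small constant $\delta$ when $p\le N^{-C_0\epsilon}$. The smallest $\epsilon$ allows every noise level when $\delta\le(\log N)^{-C_0}$.

In the proofs we take $\sigma=1$ and write
$$\ell=\sqrt{\log N},\qquad\omega=N^\epsilon,\qquad\zeta=\epsilon\ell,\qquad\Lambda=\delta^2Kp^2+1/N.$$
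Thus $\omega\ge\log N\ge1/\epsilon$. "W.h.p." means with probability at least $1-C/\omega$. We may lower $a$ so that $Kp\ge1/N$, since this changes the bounds below only by additive constants. Then $a\le4\ell$. Put
$$n=\lceil C_2\epsilon^{-1}K(1+\omega^{C_2}p)\rceil,\qquad\eta=C\delta n/K,$$
where $C_2$ is large. Assumption A gives $\eta\le C\epsilon^3$ and $\eta\le\omega^C\delta$.

For the analysis only, divide each $\phi_i$ by $\|P^\perp_{T\setminus\{i\}}\phi_i\|_2=1-O(\delta^2)$ and rescale $x$ accordingly. This leaves $R$ unchanged and gives $|x_i|\ge a-\zeta$ on $T$. Let $J=\Phi^*\Phi-I$, let $\Pi_S$ be the coordinate projection onto $S$, and define
$$w^S=(I+J\Pi_S)^{-1}\Phi^*y,\qquad J^S=(I+J\Pi_S)^{-1}J,\qquad A=J^T.$$
For $i\in S$, $w_i^S$ is the least-squares coefficient. For $i\notin S$, it is the residual correlation. The *score* $z_i^S\ge0$ is defined by $(z_i^S)^2=R(S\setminus\{i\})-R(S\cup\{i\})$. We abbreviate $A_{U,U}$ to $A_U$, and $\triangle$ denotes symmetric difference.

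**Lemma 1.** Let $|S|,|S'|\le10n$.

(i) $w^S-w^{S'}=J^S(\Pi_{S'}-\Pi_S)w^{S'}$ and $J^S-J^{S'}=J^S(\Pi_{S'}-\Pi_S)J^{S'}$.

(ii) $J^S$ is symmetric, and its submatrices with at most $10n$ rows and columns have norm at most $\eta$. Also $z_i^S=|w_i^S|(1\mp J_{ii}^S)^{-1/2}$, with the minus sign for $i\in S$.

(iii) $A$ has zero diagonal. The vector $w^T-x$ is centered Gaussian with unit variances. On any $10n$ indices its covariance is within $\eta$ of the identity in norm.

(iv) If $i\in\hat T$ and $j\notin\hat T$, then $z_j^{\hat T}\le(1+3|J_{ij}^{\hat T}|)z_i^{\hat T}$.

**Lemma 2.** Let $\Xi$ be a square matrix, $q_i\ge0$, $\kappa_i>0$ and $d\in\mathbb R^s$. Suppose that $\sum_iq_i\big(\kappa_i+(\Xi e)_i^2/\kappa_i\big)\le H$ for every $s$-sparse $e$ with $\|e\|_2\le\|d\|_2$. Then
$$\sum_{i_1,\dots,i_s\ {\rm distinct}}\ \prod_{t=1}^sq_{i_t}\Big(\kappa_{i_t}+\Big|\sum_{u\ne t}\Xi_{i_ti_u}d_u\Big|\Big)\le(2H)^s.$$

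### 2.3 Properties of the ML support

The set $\hat T$ consists roughly of the indices whose scores exceed a threshold. The next lemma locates this threshold. Put $\lambda_p=\sqrt{2\log(N/(Kp))}$.

**Lemma 3.** There is a deterministic $\lambda_0\in[c\ell,2\ell]$ such that, with $\lambda_\pm=\lambda_0\pm C_1\zeta$, w.h.p.
$$\min_{i\in\hat T}z_i^{\hat T}\ge\lambda_-,\qquad\max_{j\notin\hat T}z_j^{\hat T}\le\lambda_+,\qquad\|(\Pi_{\hat T}-\Pi_T)w^{\hat T}\|_2\le7\ell\sqrt K,$$
and $|\hat T\setminus T|\le\omega^CKp$. If all nonzero entries of the original signal have magnitude $a$ and $Kp\ge\omega^{C_0}$, then $|\lambda_0-\lambda_p|\le\zeta$ and w.h.p. $|\hat T\setminus T|\ge\omega^{-C}Kp$.

We expose the noise in two stages. Write $y=\bar y+\tau g$, where $\tau=\epsilon/2$, $\bar y=\Phi x+\sqrt{1-\tau^2}\,g'$, and $g,g'$ are independent standard Gaussian vectors. Let $\bar w$ be $w^T$ computed from $\bar y$. The doubtful indices are
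$$B=\{j\notin T:|\bar w_j|\ge\lambda_--3\zeta\}\cup\{i\in T:|\bar w_i|\le\lambda_++3\zeta\}.$$

**Lemma 4.** W.h.p. the following statements hold.

(i) $|B|\le\omega^CKp$. Moreover $|w_i^T|\le3\ell$ on $B\cup T^c$, $|w_i^T|>\lambda_++2\zeta$ on $T\setminus B$, and $|w_i^T|<\lambda_--2\zeta$ on $T^c\setminus B$.

(ii) Let $|S|\le n$, $Y\supseteq S\triangle T$ and $|Y|\le2n$. Suppose that every $i\in Y\setminus B$ satisfies $|w_i^S|\le\lambda_++\zeta$ if $i\in T$, and $|w_i^S|\ge\lambda_--\zeta$ if $i\notin T$. Then $|Y\setminus B|\le\omega^{C_3}\Lambda$.

(iii) Put $\Gamma=\omega^{C_4}\sqrt\Lambda$, where $C_4\ge C_3$. Then $\|A_U\|_{\infty\to2}\le\Gamma$ for every $U=B\cup O$ with $|O|\le\min\{2\omega^{C_3}\Lambda,4n\}$.

The bound on $|B|$ and statement (iii) depend only on $\bar y$.

A *frame* is a triple $(U,i_0,\lambda)$, with $U$ as in (iii), $i_0\in U\cup\{0\}$ and $1\le\lambda\le3\ell$. A set $S$ is *admissible* if $S\triangle T\subseteq U$. For $i\in U$ put
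$$\rho_i=\|A_{U,i}\|_2,\qquad t_i=5\lambda\rho_i^2+4N^{-2},\qquad t_i^S=t_i+5\lambda|J^S_{i_0i}|,$$
where $J^S_{0i}=0$. An admissible set is *stable* if
$$|w_i^S|\ge\lambda-t_i^S\ \ (i\in S\cap U),\qquad|w_i^S|\le\lambda+t_i^S\ \ (i\in U\setminus S).$$
It is *firm* if these inequalities hold with $t_i$ in place of $t_i^S$.

For admissible $S$, Lemma 1(i) gives $J_U^S=(I+A_U(\Pi_S-\Pi_T))^{-1}A_U$. Averaging over sign vectors gives $\sum_i\rho_i^2\le\Gamma^2$. Hence
$$\|J_U^S\|_{\infty\to2}\le2\Gamma,\qquad|J_{ii}^S|\le2\rho_i^2,\qquad\sum_{i\in U}t_i^S\le C\lambda(\Gamma+\Gamma^2).\tag{4}$$
By Lemma 1(ii), an admissible set is therefore firm if its scores are at least $\lambda-N^{-2}$ on $S\cap U$ and at most $\lambda+N^{-2}$ on $U\setminus S$.

Now let $\hat\lambda=\max\{\lambda_-,\max_{j\notin\hat T}z_j^{\hat T}\}$. If $\hat\lambda>\lambda_-$, let $i_0$ attain the inner maximum, and otherwise let $i_0=0$. By Lemma 3, Lemma 4(ii) applies to $S=\hat T$, with $Y$ consisting of $\hat T\triangle T$ and any nonzero $i_0$. Lemmas 1(iv) and 3 and (4) then show that w.h.p.
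$$\hat T\text{ is stable in every frame }(U,i_0,\lambda)\text{ with }U\supseteq Y\text{ and }|\lambda-\hat\lambda|\le N^{-2}.\tag{5}$$

**Lemma 5.** There is an integer $r_1\le C\epsilon^{-1}(1+\omega^C\delta^2Kp^2)$ such that w.h.p. the following hold in all frames in which $\lambda$ is a multiple of $N^{-2}$.

(i) If $S$ is stable and $S'$ is firm, then $|S\triangle S'|\le r_1$.

(ii) Suppose that for each frame and each admissible $S$, at most $K$ nonnegative lists $(b_j)_{j\in U\setminus S}$ are specified in advance as measurable functions of $(w_i^S)_{i\in S}$. For every stable $S$ and each of its lists, at most $\max\{r_1,\omega^4\sum_jb_j\}$ indices $j\in U\setminus S$ satisfy $|w_j^S|\ge\lambda+t_j^S-b_j$.

**Lemma 6.** If $\delta^2Kp^2\le\omega^{-C_0}$, then w.h.p. $\hat T\triangle T\subseteq B$, and every nonempty $D\subseteq\hat T\cap B$ satisfies
$$\max_{i\in D}|w_i^{\hat T\setminus D}|>\hat\lambda+\frac{|D|}{\omega^5|B|}.$$

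## 3 Main results

### 3.1 Exact ML detection by the MMP

**Theorem 1.** Under Assumption A, the MMP outputs $\hat T$ with probability at least $1-C_0N^{-\epsilon}$ in each of the following cases:

(i) $L\ge C_0\epsilon^{-4}(1+\delta^2K)+N^{C_0\epsilon}\delta Kp$;

(ii) $\delta^2Kp^2\le N^{-C_0\epsilon}$ and $L\ge C_0\epsilon^{-4}(1+\delta^2K)+N^{C_0\epsilon}\delta^2Kp$.

*Proof.* For a $K$-element set $S$, run the OMP using only the columns in $S$. This gives a chain $\emptyset=S_0\subset\dots\subset S_K=S$, which depends on $y$ only through $(w_i^S)_{i\in S}$. Fix $k<K$ and put
$$D=S\setminus S_k,\qquad d=\Pi_Dw^{S_k},\qquad\mu=\|d\|_\infty,\qquad\xi=J^Sd.$$
These quantities also depend only on $(w_i^S)_{i\in S}$. Lemma 1(i) gives $w^{S_k}=w^S+\xi$.

The correlations used by the MMP equal $w_j^{S_k}$ up to factors $1-O(\delta^2)$. Hence an index $j\notin S$ can outrank the next index of the chain only if
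$$|w_j^S|+|\xi_j|\ge\mu':=(1-C\delta^2)\mu.$$
Call such an index a *rival*. Ties have probability zero. It therefore suffices to show that, for $S=\hat T$, every node of the chain has fewer than $L$ rivals.

Take a frame as in (5), with $U=B\cup Y$ and $\lambda$ a multiple of $N^{-2}$. Apply Lemma 5(ii) to the lists $b_j=(|\xi_j|+t_j^S+\lambda-\mu')_+$, and put $b=\sum_jb_j$. It follows that
$$U\text{ contains at most }\max\{r_1,\omega^4b\}\text{ rivals.}\tag{6}$$

By Lemma 1(iv), $|w_i^{\hat T}|\ge(1-C\eta)\lambda$ on $\hat T$. Since $w_D^{\hat T}=d-\xi_D$, we get $\mu\ge(1-C\eta)\lambda$. Define entrywise
$$\psi=|A(\Pi_{\hat T}-\Pi_T)w^{\hat T}|+|\xi|.$$
Then $|w^{S_k}-w^T|\le\psi$. By Lemma 3, $\psi$ has norm at most $C\eta\mu\sqrt K$ on any $K$ indices. Call $i$ *exceptional* if $\psi_i\ge\epsilon\mu/10$. The number of exceptional indices is at most
$$N_1:=C\eta^2K/\epsilon^2\le C\epsilon^{-4}\delta^2K+\omega^C\delta^2Kp.$$

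If $\mu\ge\lambda+\zeta/2$, every rival is exceptional, because $|w_j^{\hat T}|\le(1+\eta)\hat\lambda$ outside $\hat T$. So assume that $\mu<\lambda+\zeta/2$. A rival outside $U$ lies in $T^c\setminus B$, and an element of $D\setminus U$ lies in $T\setminus B$. By Lemma 4(i), both are exceptional. Thus at most $N_1$ rivals lie outside $U$, and $|D|\le|U|+N_1$. It remains to bound $b$.

In case (i), use $\sum_{j\in U}|\xi_j|\le\eta\mu\sqrt{|U||D|}$ and $t_j^S+\lambda-\mu'\le C\eta\lambda+4N^{-2}$. The arithmetic-geometric mean inequality gives
$$\omega^4b\le N_1+\omega^C\delta|U|+1\le N_1+\omega^C\delta Kp+2.$$

In case (ii), $\omega^{C_3}\Lambda<1$, so $U=B$. The elements of $(S_k\triangle T)\setminus B$ lie in $D\cap T$, where $|w_i^{S_k}|\le\lambda_++\zeta$. Lemma 4(ii) shows that there are none, so $D\subseteq B$. Lemma 6 now gives $\mu>\hat\lambda+\nu$, where $\nu=|D|/(\omega^5|B|)$. Since $(|\xi_j|-\nu)_+\le\xi_j^2/\nu$,
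$$b\le\frac{\eta^2\mu^2|D|}\nu+\sum_jt_j^S+|B|(C\delta^2\lambda+N^{-2}).$$
By (4), this gives $\omega^4b\le\omega^C\delta^2Kp+2$.

In both cases (6) leaves fewer than $L$ rivals. ∎

**Remark 1.** Let $K=\lfloor N^\theta\rfloor$ and $x_{\min}\ge(1+\kappa)\sigma a_*(K^2)$ for a fixed $\kappa>0$. Then $Kp$ is polynomially small, and Lemma 3 gives $\hat T=T$ w.h.p. For a small RIC and $L$ a large multiple of $1+\delta^2K$, Theorem 1 therefore replaces the requirement of order $\sigma\sqrt M$ in [4, Theorem 5] by $(1+\kappa)\sigma(\sqrt{2\log K}+\sqrt{2\log N})$.

### 3.2 Necessity of the branching condition

Both lower bounds use the following setting. Let $K=\lfloor N^\theta\rfloor$, $p=N^{-\beta}$ with $0<\beta<\theta/2$, and $x_i=a$ on $T$. At least $K/2$ true columns form a *reservoir*: they are orthonormal and orthogonal to all other columns. A reservoir index has score $|y_i|$ for every $S$, where $y_i=\phi_i^*y\sim N(a,1)$.

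Fix $\beta'\in(\beta,\theta/2)$. Take $\epsilon$ fixed and small, and assume that the RIC is at most $\epsilon^4$. Then $\mathcal I=[\lambda_--2\zeta,\lambda_++2\zeta]$ lies in $[c\ell,a-c\ell]$, and the density of $N(a,1)$ exceeds $N^{-\beta'}$ on it. Here constants may also depend on $\beta$. The Chernoff bound gives the following with probability $1-o(1)$.

(R) Every subinterval of $\mathcal I$ of length $u\ge N^{-\theta/2}$ contains at least $uKN^{-\beta'}/10$ reservoir values $y_i$.

Let $\lambda$ be the largest $|y_i|$ over reservoir indices outside $\hat T$. By optimality, a reservoir index is in $\hat T$ exactly when $|y_i|>\lambda$. By Lemma 3 and (R), $\lambda\in[\lambda_--1,\lambda_+]$.

**Theorem 2.** Let $K=\lfloor N^\theta\rfloor$, $\delta=N^{-\alpha}$ and $p=N^{-\beta}$, where $\alpha,\beta>0$ and $\alpha+\beta<\theta/2$. Let $\gamma<\theta-\alpha-\beta$. There are matrices with unit columns and $\delta_{2K}\le\delta$, and signals with $x_{\min}=a\sigma$, on which the MMP with $L\le N^\gamma$ fails to output $\hat T$ with probability $1-o(1)$.

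*Proof.* Besides the reservoir, let $T$ contain $\lfloor K/4\rfloor$ mutually orthogonal pairs of columns, each with inner product $-\delta$. Let the other $N-K$ columns be orthogonal to these, with RIC of order $2K$ at most $\delta$. Choose $\beta'$ so that $\alpha+\beta'<\theta/2$ and $\gamma<\theta-\alpha-\beta'$.

The two correlations $(b,b')$ of a pair with $y$ have joint density at least $N^{-2\beta'}$ on $\mathcal I^2$, if $\epsilon$ is small. Different pairs are independent, and $K\delta^2N^{-2\beta'}$ is polynomially large. So with probability $1-o(1)$, every subinterval of $\mathcal I$ of length $\delta$ contains both correlations of some pair. In particular, some pair has
$$b,b'\in[(1-\delta/4)\lambda,\ (1-\delta/5)\lambda].$$
Either column alone lowers $R$ by less than $\lambda^2$. Together they lower it by
$$\frac{b^2+b'^2+2\delta bb'}{1-\delta^2}\ge\frac{2(1-\delta/4)^2\lambda^2}{1-\delta}\ge(2+\delta)\lambda^2.$$
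By (R), $\hat T$ contains two reservoir indices with $|y_i|\le\lambda+\delta$. Exchanging one or both of them for missing members of the pair would lower $R$. Hence the whole pair belongs to $\hat T$.

A path to $\hat T$ must add one member of the pair at a node $S\subset\hat T$ containing neither. There its correlation is at most $(1-\delta/5)\lambda<\lambda-\delta$. By (R), more than $N^\gamma$ reservoir indices outside $\hat T$ have correlations in $[\lambda-\delta,\lambda]$. Thus the MMP never takes this step. ∎

**Corollary 1.** Let $K=\lfloor N^\theta\rfloor$, $L=\lfloor N^\gamma\rfloor$ with $0<\gamma<\theta$, and $a_*=a_*(\min\{L,K/L\})$. Fix $\kappa\in(0,1)$.

(i) There is $c'>0$ such that the MMP outputs $\hat T$ with probability $1-o(1)$ whenever $\delta_K\le c'\sqrt{L/K}$ and $x_{\min}\ge(1+\kappa)\sigma a_*$.

(ii) For every $c'>0$, it fails with probability $1-o(1)$ on some instances with $\delta_{2K}\le c'\sqrt{L/K}$ and $x_{\min}\ge(1-\kappa)\sigma a_*$.

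*Proof.* In (i), $p\le N^{-\kappa'}\max\{L^{-1/2},(L/K)^{1/2}\}$ for some $\kappa'>0$. Take $\epsilon$ and then $c'$ small. Apply Theorem 1(ii) if $L^2\le K$, and Theorem 1(i) otherwise.

For (ii), apply Theorem 2 with $\beta$ slightly below $\min\{\gamma,\theta-\gamma\}/2$, and then $\alpha$ slightly above $(\theta-\gamma)/2$. ∎

### 3.3 Exact ML detection by a shallow tree

**Theorem 3.** Under Assumption A, Algorithm 1 outputs $\hat T$ with probability at least $1-C_0N^{-\epsilon}$ if
$$r\ge C_0\epsilon^{-1}\big(1+N^{C_0\epsilon}\delta^2Kp^2\big).$$

*Proof.* Choose a grid value $\lambda$ within $N^{-2}$ of $\hat\lambda$. Zhang [17, Proposition 2.1 and Corollary 2.1] proved that $\delta_{31K}\le1/3$ implies
$$R(S_{\rm omp})\le\|v\|_2^2+CK\|\Phi^*v\|_\infty^2.$$
Also $\|v\|_2^2\le R(T)+2K\|\Phi^*v\|_\infty^2$, and w.h.p. $\|\Phi^*v\|_\infty\le2\ell$. Hence $F_\lambda(S_{\rm omp})\le R(T)+CK\ell^2$.

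For $|S|\le n$, Lemmas 1(ii) and 4(i) give
$$F_\lambda(S)\ge R(S\cup T)+\lambda^2|S|\ge R(T)-(1+2\eta)\sum_{j\in S\setminus T}(w_j^T)^2+\lambda^2|S|\ge R(T)-10\ell^2|B|+\lambda\zeta|S|.$$
The descent changes one index at a time and lowers $F_\lambda$. It therefore stays in the range $|S|\le C(K+|B|)/\epsilon<n$, and it stops in fewer than $N^4$ steps. At termination, the scores are at least $\lambda-N^{-2}$ on $S_\lambda$ and at most $\lambda+N^{-2}$ elsewhere.

Thus Lemma 4(ii) applies to $S_\lambda$. Let $U$ consist of $B$, $S_\lambda\triangle T$ and the set $Y$ in (5). In the frame $(U,i_0,\lambda)$, the set $S_\lambda$ is firm and $\hat T$ is stable. Lemma 5(i) gives $|\hat T\triangle S_\lambda|\le r_1\le r$. So $\hat T$ is a node of the tree and is returned. ∎

**Remark 2.** Suppose that $\Phi$ satisfies the noiseless condition of [4] or [5] with $L\le K/(\log N)^{2C_0}$. Take $\delta=\sqrt{L/K}$ and the smallest $\epsilon$. Then depth $L(\log N)^{O(1)}$ suffices at every noise level, with no condition on $x_{\min}$. For fixed $L$, this solves (2) w.h.p. in quasi-polynomial time.

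### 3.4 A lower bound for all algorithms

In this subsection an algorithm is a randomized Turing machine that may read any digits of its real inputs. The randomized exponential time hypothesis (rETH) states that 3-SAT on $k$ variables has no randomized algorithm running in time $2^{o(k)}$.

We use the following consequence of [18–20]. There are constants $D_0$ and $c_0>0$ such that it is NP-hard to find, in an $h$-vertex graph of maximum degree $D_0$, an independent set within $c_0h$ of the largest size. Under rETH, this cannot be done in time $\exp(h^{1-c})$ for any fixed $c>0$.

**Theorem 4.** Let $K=\lfloor N^\theta\rfloor$ and $p=N^{-\beta}$ with $0<\beta<\theta/2$. Fix $\delta>0$ and $0<\gamma<\theta-2\beta$. Suppose that an algorithm outputs $\hat T$ with probability at least $1/2$ on every instance of (1) with $\delta_{2K}\le\delta$ and $x_{\min}\ge a\sigma$. If it runs in polynomial time, then NP $\subseteq$ BPP. If it runs in time $\exp(N^\gamma)$, then rETH is false. Instances with $M=O(K\log N)$ suffice for both conclusions.

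*Proof.* Choose $\gamma'>\gamma$ and $\beta'>\beta$ with $\gamma'<\theta-2\beta'$. Choose $\epsilon$ as in Section 3.2, and then a small constant $\nu>0$. Given a graph with $h$ vertices, maximum degree $D_0$ and adjacency matrix $H$, put
$$N=\lceil h^{1/\gamma'}\rceil,\qquad k_0=\lceil\nu^{-2}\log N\rceil,\qquad d=\lfloor K/(2hk_0)\rfloor.$$

*Construction.* The true columns $e_i$ are orthonormal, and $x_i=a$ on $T$. Make $k_0$ copies of the graph. Give every vertex $u$ of every copy its own group $T_u$ of $d$ true indices. The remaining true indices form the reservoir. For a vertex $u$ in copy $k\in\{0,\dots,k_0-1\}$, introduce the column
$$\phi_u=\chi_u+\kappa_k\sum_{i\in T_u}e_i,\qquad\kappa_k=\nu d^{-1/2}(1-\nu^2)^k.$$
The vectors $\chi_u$ are orthogonal to the true columns and to those of other copies. Within a copy their Gram matrix is $I+\nu H$.

The remaining columns form a Gaussian matrix in $O(K\log N)$ further dimensions. With probability $1-o(1)$, its RIC of order $2K$ is at most $\nu$ [21]. Normalize all columns, which does not affect $\hat T$. Then $\delta_{2K}\le C\nu\le\min\{\delta,\epsilon^4\}$, so the setting of Section 3.2 applies. The reduction samples $v$ and runs the algorithm.

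*One copy is tuned to the threshold.* Put $y_i=e_i^*y$, and let $\pi(t)$ be the probability that $N(a,1)$ is at most $t$. Uniformly for $t\in\mathcal I$, the quantity $d\pi(t)^2$ is polynomially large, and
$$\pi(t+o(1/\ell))=(1+o(1))\pi(t),\qquad\pi(t-1)=o(\pi(t)).$$
By standard Gaussian and Chernoff bounds, the following hold with probability $1-o(1)$:

- Every group has $(1+o(1))d\pi(t)$ values $y_i\le t$, uniformly for $t\in\mathcal I$.
- All $|y_i|\le6\ell$ and all $|\chi_u^*v|\le2\ell$.
- In every copy, $\sum_u(\chi_u^*v)^2\le Ch$.

The numbers $\kappa_k$ decrease geometrically from $\nu d^{-1/2}$ to below $1/N$. Hence some copy has $\kappa:=\kappa_k$ satisfying
$$\kappa d\pi(\lambda)=\sqrt{1+\nu}\,(1+O(\nu^2)).$$
In this copy, $\kappa$ and $\kappa^2d$ are polynomially small.

Let $m_u=|T_u\setminus\hat T|$ and $b_u=\kappa\sum_{i\in T_u\setminus\hat T}y_i+\chi_u^*v$. With the selected true indices held fixed, choosing a vertex set $W$ in this copy lowers $R$ by
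$$\mathcal V(W)=b_W^*\big(I+\nu H_W+\kappa^2\operatorname{diag}(m_u)_{u\in W}\big)^{-1}b_W.$$

Let $\hat W$ be the set chosen by $\hat T$. Let $f_u$ be the fitted coefficient of the unnormalized column $\phi_u$, with $f_u=0$ outside $\hat W$. Diagonal dominance gives
$$\kappa|f_u|\le2\kappa\|b\|_\infty\le C\ell(\kappa^2d+\kappa)=o(1/\ell).$$
With these coefficients fixed, omitting $i\in T_u$ costs $(y_i-\kappa f_u)^2$. Compare this with the reservoir, using (R). The index $i$ is omitted if $|y_i|<\lambda-o(1/\ell)$, and selected if $|y_i|>\lambda+o(1/\ell)$.

Thus $m_u=(1+o(1))d\pi(\lambda)$, and almost all omitted values lie within $1$ of $\lambda$. It follows that
$$\big\|b-\lambda\sqrt{1+\nu}\,\mathbf 1\big\|_2\le C\nu^2\lambda\sqrt h.$$
Let $e(W)$ count the edges inside $W$. Expanding the inverse gives, uniformly in $W$,
$$\mathcal V(W)=\lambda^2|W|+\nu\lambda^2\big(|W|-2e(W)\big)+O(\nu^2\lambda^2h).\tag{7}$$

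*Decoding.* Replace $\hat W$ by a largest independent set $W_0$. Restore the cardinality by adding or deleting at most $h$ reservoir indices. By (R), these can be chosen with $y_i^2=(1+o(1))\lambda^2$. The optimality of $\hat T$ and (7) give
$$|\hat W|-2e(\hat W)\ge|W_0|-C\nu h.$$
Deleting one endpoint of each edge in $\hat W$ leaves an independent set of size at least $|W_0|-C\nu h$. Take $\nu$ so small that $C\nu<c_0$.

The reduction performs this deletion in every copy and returns the largest set. It succeeds with probability at least $1/2-o(1)$, which repetition amplifies. Its overhead is polynomial, and $N^\gamma=O(h^{\gamma/\gamma'})$. Both conclusions follow. ∎

**Corollary 2.** Let $K=\lfloor N^\theta\rfloor$ and fix $\kappa\in(0,1)$. There are constants $\delta>0$ and $r$ such that Algorithm 1 outputs $\hat T$ in polynomial time, with probability $1-o(1)$, whenever $\delta_K\le\delta$ and
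$$x_{\min}\ge(1+\kappa)\,\sigma\big(\sqrt{\log K}+\sqrt{2\log N-\log K}\big).$$
With $1-\kappa$ in place of $1+\kappa$, no polynomial-time algorithm has this guarantee for any constant $\delta>0$, unless NP $\subseteq$ BPP.

*Proof.* In the first case $Kp^2$ is polynomially small, and Theorem 3 applies with a small fixed $\epsilon$. In the second, apply Theorem 4 with $\beta$ slightly below $\theta/2$. ∎

**Remark 3.** For $p=N^{-\beta}$ with $0<\beta<\theta/2$, Theorems 3 and 4 match. Under rETH, the logarithm of the optimal running time is $N^{\theta-2\beta+o(1)}$, where $o(1)\to0$ as $\delta\to0$. In the same range, Theorem 1(i) shows that the full MMP with $L=K$ outputs $\hat T$ if $\delta$ is small. Hence no polynomial-time pruning of that tree can preserve its output, unless NP $\subseteq$ BPP.

## 4 Conclusion

We have characterized, to first order, when the MMP solves the minimal-residual problem for which it was designed, including noise levels at which the solution differs from the true support. We have also located the computational threshold of that problem for a small constant RIC, at about $\sqrt K$ detection errors.

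The results assume Gaussian noise and $K\le N^\theta$, and the admissible RIC constants are not optimized. The lower bound for all algorithms is proved only for constant $\delta$. Whether the exponent $\delta^2Kp^2$ is also optimal for polynomially small $\delta$ remains open.

## Appendix A

*Proof of Lemma 1.* We have $(I+J\Pi_S)w^S=\Phi^*y$ and $(I+J\Pi_S)J^S=J$. Subtracting these equations for $S$ and $S'$ gives (i).

With $G=\Phi^*\Phi$, we have $J^S=J-J_{\cdot,S}G_S^{-1}J_{S,\cdot}$. Its blocks on $S\times S$, $S\times S^c$ and $S^c\times S^c$ are
$$I-G_S^{-1},\qquad G_S^{-1}G_{S,S^c},\qquad\Phi_{S^c}^*P_S^\perp\Phi_{S^c}-I.$$
The inequality $\delta_{jk}\le j\delta_{2k}$ [22, Corollary 3.4] gives the norm bound. The diagonal entries give the formula for the scores, and the rescaling makes them zero when $S=T$. The covariance of $w^T$ is block diagonal, with blocks $I-A_T$ and $I+A_{T^c}$. This proves (ii) and (iii).

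For (iv), take $S=\hat T$ and put $u=|J_{ij}^S|(1-J_{ii}^S)^{-1/2}$. After deleting $i$, the correlation of $j$ has magnitude at least $|w_j^S|-z_i^Su$. Its projected column has squared norm $1+J_{jj}^S+u^2$. Exchanging $i$ for $j$ cannot lower $R$, so
$$|w_j^S|-z_i^Su\le z_i^S\sqrt{1+J_{jj}^S+u^2}\le z_i^S\Big(\sqrt{1+J_{jj}^S}+u\Big).$$
This gives (iv). ∎

*Proof of Lemma 2.* Split the inner sum into $f_t^-$, over $u<t$, and $f_t^+$, over $u>t$. The Cauchy–Schwarz inequality gives
$$\kappa+|f^-|+|f^+|\le2\sqrt{\kappa+(f^-)^2/\kappa}\,\sqrt{\kappa+(f^+)^2/\kappa}.$$
A second application bounds the required sum by $2^s\sqrt{\Sigma_-\Sigma_+}$, where
$$\Sigma_\pm=\sum_{i_1,\dots,i_s}\prod_tq_{i_t}\big(\kappa_{i_t}+(f_t^\pm)^2/\kappa_{i_t}\big).$$
In $\Sigma_-$, sum over $i_s$, then over $i_{s-1}$, and so on. Each step contributes at most $H$. For $\Sigma_+$, use the opposite order. ∎

## Appendix B

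*Proof of Lemma 3.* Put $Q(u)=\exp(-u_+^2/2)$. Let $\lambda_0$ be the smaller of $2\ell$ and the root of $NQ(u)=\sum_{i\in T}Q(|x_i|-u)$. Since $|x_i|\ge a-\zeta$, we have $\lambda_0\ge\lambda_p-\zeta\ge c\ell$. If the original magnitudes all equal $a$, then also $\lambda_0\le\lambda_p$.

Put $E=NQ(\lambda_0)$. Let $Q_i=Q(|x_i|-\lambda_0)$ on $T$ and $Q_i=Q(\lambda_0)$ elsewhere. Then
$$\sum_iQ_i\le2E,\qquad1/N\le E\le\omega^2Kp,\qquad E\max_iQ_i\le\omega^4Kp^2.\tag{B1}$$
For $i\in T$, the last bound holds because $Q(u)Q(a-u)$ is nonincreasing for $u\ge a/2$, and $\lambda_0+\zeta\ge\lambda_p\ge a/2$.

W.h.p. $\|w^T-x\|_\infty\le2\ell$. Let $k=|\hat T\setminus T|$ and $d=(\Pi_{\hat T}-\Pi_T)w^{\hat T}$, so that $w^T=w^{\hat T}+Ad$. By Lemma 1(iv),
$$\|d\|_2\le3\|d_{\hat T\setminus T}\|_2\le6\ell\sqrt k+3\eta\|d\|_2.$$
Hence $\|d\|_2\le7\ell\sqrt k$. It follows that $w^T$ and $w^{\hat T}$ differ by more than $\zeta$ on at most $k/4$ indices.

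Let $n_0(u)$ count the $j\notin T$ with $|w_j^T|\ge u$. Let $n_1(u)$ count the $i\in T$ with $|w_i^T|\le u$.

*Upper bound on the scores outside $\hat T$.* Suppose that one exceeds $\lambda_+$, and put $u=\lambda_+-2\zeta$. By Lemma 1(iv), $|w_i^{\hat T}|>u+\zeta$ on $\hat T$. Thus $n_0(u)\ge3k/4$ and $n_1(u)\le5k/4$. Consequently $n_1(u)\le2n_0(u)$, and $n_0(u)\ge1$, also when $k=0$. We show that this is unlikely.

For large $C_1$, $\mathbb En_0(u)\le\omega^{-4}E$. If $E\le\omega^3$, then $n_0(u)=0$ w.h.p. Otherwise $n_0(u)\le\omega^{-3}E$ w.h.p., and $\sum_{i\in T}Q_i=E$.

On $T$, the vector $w^T-x$ is the sum of $\sqrt{1-\eta}$ times a standard Gaussian vector and a Gaussian vector with variances $\eta$. So w.h.p. it is within $\zeta$, in every coordinate, of independent standard variables $g_i$. For $|x_i|\le6\ell$ we have $\mathbb P(|x_i+g_i|\le\lambda_0)\ge cQ_i/\ell$, while the other $Q_i$ are at most $N^{-8}$. The Chernoff bound gives $n_1(u)\ge cE/\ell>2n_0(u)$ w.h.p.

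*Lower bound on the scores in $\hat T$.* Suppose that one is below $\lambda_-$, and put $u=\lambda_-+2\zeta$. The same counting gives $n_0(u)\le2n_1(u)$ and $n_1(u)\ge1$.

Here $\mathbb En_1(u)\le E$. If $E\le1/\omega$, then $n_1(u)=0$ w.h.p. Otherwise $n_1(u)\le\omega E$ w.h.p. Divide $T^c$ into $\lceil5\omega E\rceil$ groups, each of size at least $1/(12\omega Q(\lambda_0))$.

By Slepian's inequality, the maximum of $w_j^T$ in a group stochastically dominates $\sqrt{1-\eta}\max_jg_j+\sqrt\eta\,g_0$, where the $g_j$ and $g_0$ are independent standard variables. For large $C_1$, this exceeds $u$ with probability at least $1-2/\omega$. By Markov's inequality, w.h.p. at least half of the groups do so. Then $n_0(u)>2n_1(u)$.

*Number of errors.* The lower bound on the scores gives
$$\tfrac45n_1(\lambda_--2\zeta)\le k\le\tfrac43n_0(\lambda_--2\zeta).$$
Markov's inequality bounds the right side by $\omega^CKp$. For equal magnitudes and $Kp\ge\omega^{C_0}$, the coupling above bounds the left side below by $\omega^{-C}Kp$. ∎

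*Proof of Lemma 4.* W.h.p. $\|w^T-\bar w\|_\infty\le\zeta$ and $\|w^T-x\|_\infty\le2\ell$. These give the coordinate bounds in (i).

Membership of $i$ in $B$ forces $|\bar w_i-x_i|\ge u_i$, for a deterministic $u_i\in[0,3\ell]$ with $Q(u_i)\le\omega^C(Q_i+N^{-2})$. For $|F|\le10n$, apply the Gaussian tail bound to the $2^{|F|}$ sums $\sum_{i\in F}\pm u_i(\bar w_i-x_i)$. This gives
$$\mathbb P(F\subseteq B)\le\prod_{i\in F}q_i,\qquad q_i=\omega^C(Q_i+N^{-2}).\tag{B2}$$

Put $\bar E=\sum_iq_i$ and $\bar q=\max\{\max_iq_i,\bar E/K\}$. By (B1), $\bar E\le\omega^CKp$ and $\gamma_0:=\eta\sqrt{\bar E\bar q}\le\omega^C\sqrt\Lambda$. Markov's inequality bounds $|B|$. The exponent in that bound does not depend on $C_2$, so we may arrange that $|B|\le n$.

The weights $q_i/\bar q$ lie in $[0,1]$ and sum to at most $K$. Hence every $10n$-sparse $e$ satisfies
$$\sum_iq_i(Ae)_i^2\le\bar q\eta^2\|e\|_2^2,\qquad\sum_iq_i|(Ae)_i|\le\gamma_0\|e\|_2.\tag{B3}$$

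*Step 1: arbitrary rows.* Let $e$ be a unit vector supported on a set $X$ of size $k\le4n$, and put $k'=\lceil4/\epsilon\rceil k$. Let $\Sigma$ be the sum of $|(Ae)_j|$ over $B$, with the $k'$ largest terms removed.

If $k'\ge|B|$, then $\Sigma=0$. Otherwise $\Sigma^{k'}$ is at most the sum of products over ordered $k'$-tuples of distinct elements of $B$. For $k'\le n$, (B2) and (B3) therefore give $\mathbb P(\Sigma>\omega\gamma_0)\le N^{-4k}$.

Take a union bound over $X$, a $1/2$-net of its unit sphere, and its normalized sign vectors. W.h.p. $\Sigma\le\omega\gamma_0$ for all of them. The removed terms contribute at most $\eta\sqrt{k'}$. By duality,
$$\|A_{X,B}\|_{\infty\to2}\le2\omega\gamma_0+C\eta\sqrt{|X|/\epsilon}.\tag{B4}$$

*Step 2: rows in $B$.* Apply Lemma 2 to $A$ and a sign vector $d\in\{\pm1\}^s$, with $\kappa_i=\gamma_0\sqrt s/\bar E$. By (B3), we may take $H=2\gamma_0\sqrt s$. With (B2), this gives for $s\le n$
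$$\mathbb E\sum_{D\subseteq B,\ |D|=s}\ \sum_{d\in\{\pm1\}^D}\ \prod_{i\in D}|(A_Dd)_i|\le(22\gamma_0/\sqrt s)^s.$$
So w.h.p., for every nonempty $D\subseteq B$ and every sign vector $d$ on $D$, some $i\in D$ has $|(A_Dd)_i|\le22\omega\gamma_0/\sqrt{|D|}$.

Remove such indices one at a time. Since $A$ has zero diagonal, we obtain $|d^*A_Dd|\le88\omega\gamma_0\sqrt{|D|}$. Polarization gives $\|A_D\|_{\infty\to1}\le C\omega\gamma_0\sqrt{|D|}$.

Use this bound for the removed terms in Step 1. Every sign vector $e$ on $k$ elements of $B$ then has $\|A_Be\|_1\le C\omega\gamma_0\sqrt{k/\epsilon}$. By symmetry, if $\|d\|_\infty\le1$, the $k$-th largest entry of $|A_Bd|$ is at most $C\omega\gamma_0/\sqrt{\epsilon k}$. Summing the squares gives
$$\|A_B\|_{\infty\to2}\le\omega^C\sqrt\Lambda.\tag{B5}$$

*Step 3: conclusion.* In (ii), write $w^T=w^S+Ad$, where $d=(\Pi_S-\Pi_T)w^S$. Put $X=\{i\in Y:|(Ad)_i|\ge\zeta\}$ and $f=(Ad)_X$. By (i) and the hypothesis, $X\supseteq Y\setminus B$ and $|d_i|\le3\ell+|(Ad)_i|$. Therefore
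$$\zeta\sqrt{|X|}\le\|f\|_2\le4\ell\|A_{X,B}\|_{\infty\to2}+\eta\big(3\ell\sqrt{|X|}+\|f\|_2\big).$$
Insert (B4) and use $\eta\le C\epsilon^3$. This gives $|X|\le\omega^{C_3}\Lambda$.

Finally, $\|A_U\|_{\infty\to2}\le\|A_B\|_{\infty\to2}+\|A_{O,B}\|_{\infty\to2}+\eta\sqrt{|O|}$. Thus (B4) and (B5) give (iii). ∎

## Appendix C

Condition on a value of $\bar y$ for which the bound on $|B|$ and Lemma 4(iii) hold. Fix a frame, and put $r_0=\lceil\omega^{12}\Gamma^2\rceil$.

**A density estimate.** Let $V=T\cup U$, and let $(\phi^i)_{i\in V}$ be the dual basis of $(\phi_i)_{i\in V}$. For admissible $S$, the projection of $y$ onto their span is
$$\sum_{i\in S}w_i^S\phi_i+\sum_{j\in V\setminus S}w_j^S\phi^j.$$
Thus $w_V^S$ is a system of coordinates on this span.

Let $m$ be the largest $s$ for which some $s$-element set $D\subseteq U$ and some choices $e_i\in\{\pm\phi_i,\pm\phi^i\}$ satisfy $\sum_{i\in D}e_i^*g>6s\ell$. Put $m=0$ if there is none. Each such sum has variance at most $2s$, so
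$$\mathbb P(m=s)\le(4N)^sN^{-9s}\le N^{-7s}\qquad(s\ge1).\tag{C1}$$

Let $D\subseteq U$ with $|D|=s$. Let $\Omega\subseteq\mathbb R^D$ be a measurable set, which may depend on $w^S_{V\setminus D}$. We claim that
$$\mathbb P(S\text{ stable},\ m<s,\ w_D^S\in\Omega)\le\omega^{2s}\,\mathbb E\big[\operatorname{vol}(\Omega)\mathbf 1\{S\text{ stable}\}\big].\tag{C2}$$

To see this, take a point at which $S$ is stable and $m<s$. Move each coordinate in $D$ by an amount in $[0,\tau/\ell]$, away from zero if it is in $S$ and towards zero otherwise. The set $S$ remains stable, and the Gaussian log-density falls by at most $6s+s/\ell^2\le7s$.

The density at the original point is therefore at most $(e^7\ell/\tau)^s\le\omega^{2s}$ times its integral over the stable values of $w_D^S$. Integrating proves (C2).

**A volume estimate.** Put $\nu_s=s/(\omega^5|U|)$. Call an $s$-element set $D\subseteq U$ *critical* for $S$ if, with $S'=S\triangle D$,
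$$\big||w_i^{S'}|-\lambda\big|\le|w_i^{S'}-w_i^S|+t_i^S+\nu_s\qquad(i\in D).$$
If $S$ is stable and $S'$ is firm, then $S\triangle S'$ is critical for $S$.

Let $\Xi=J_U^S$ and $d=(\Pi_{S'}-\Pi_S)w^{S'}$. Lemma 1(i) gives $w_D^S=(\Pi_{S'}-\Pi_S+\Xi)_D\,d$. This linear map is invertible, with determinant at most $2^s$ in absolute value. So criticality is a condition $w_D^S\in\Omega_D$. We claim that
$$\sum_{|D|=s}\operatorname{vol}(\Omega_D)\le\omega^{-3s}\qquad(s\ge r_0).\tag{C3}$$

Put $h_i=\big||d_i|-\lambda\big|$. Criticality says that $h_i\le|(\Xi d)_i|+t_i^S+\nu_s$, which implies $\|d\|_2\le4\lambda\sqrt s$. By (4), the diagonal term satisfies $|\Xi_{ii}d_i|\le t_i+h_i/2$.

Pietsch factorization [15, Theorem 2.2] writes any real matrix $\Xi$ as $W\operatorname{diag}(\pi)^{1/2}$, where $\pi$ is a probability vector and $\|W\|\le\frac32\|\Xi\|_{\infty\to2}$. Here $\|W\|\le3\Gamma$, and symmetry gives $(\Xi e)_i^2=\pi_i(W^*e)_i^2$. Put
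$$\kappa_i=t_i^S+\nu_s+\lambda\Gamma\sqrt s\,\pi_i.$$
By (4), Lemma 2 applies with $q_i=1$ and $H=C\lambda\Gamma\sqrt s+s\omega^{-5}\le Cs\omega^{-5}$. Moreover, the indicator of criticality is at most
$$\prod_{i\in D}\frac{5\big(\kappa_i+|\sum_{j\ne i}\Xi_{ij}d_j|\big)}{N^{-2}+h_i}.$$

List each $D$ in all $s!$ orders. For fixed values $d_1,\dots,d_s$, sum over the indices by Lemma 2. Then integrate each $d_t$ over $[-N,N]$, which contributes a factor $C\log N$. The sum in (C3) is at most $(CH\log N)^s/s!\le\omega^{-3s}$, as claimed.

*Proof of Lemma 5.* By (C2) and (C3), for every admissible $S$ and $r\ge r_0$,
$$\mathbb P\big(S\text{ is stable and has a critical set larger than }\max\{r,m\}\big)\le\omega^{-r}\,\mathbb P(S\text{ stable}).\tag{C4}$$

Let $Z$ be the expected number of stable sets. A firm set always exists, since a minimizer of $F_\lambda$ among admissible sets is firm. A stable set with no critical set larger than $\max\{r_0,m\}$ lies within that Hamming distance of this minimizer. By (C1) and (C4),
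$$Z\le\mathbb E(N+1)^{\max\{r_0,m\}}+\omega^{-r_0}Z\le2(N+1)^{r_0}+Z/2.$$
Thus $Z\le4(N+1)^{r_0}$.

Put $r_1=\lceil12r_0/\epsilon\rceil$. Summing (C4) over $S$ shows that (i) fails in this frame with probability at most $Z\omega^{-r_1}+N^{-r_1}$.

For (ii), fix $S$ and a list, and put $b=\sum_jb_j$. If $S$ is stable, an index counted in (ii) has $w_j^S$ in a set of measure at most $2b_j$. The corresponding volumes, summed over $s$-element subsets of $U\setminus S$, total at most $(2b)^s/s!$. When $b\le\omega^{-4}s$, this is at most $\omega^{-3s}$.

Apply (C2) and sum over $s>r_1$, the lists and $S$. Statement (ii) fails with probability at most $KZ\omega^{-r_1}+N^{-r_1}$.

There are at most $(N+1)^{r_0+4}$ frames with $\lambda$ on the grid, and $\omega^{-r_1}\le N^{-12r_0}$. A union bound completes the proof. ∎

*Proof of Lemma 6.* Here $\omega^{C_3}\Lambda<1$ and $r_0=1$. So $U=B$, and Lemma 4(ii) gives $\hat T\triangle T\subseteq B$ w.h.p. Let $\tilde T$ minimize $R$ among admissible $K$-element sets. Then $\tilde T=\hat T$ w.h.p.

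Let $\mathcal G_S$ be the event that $\tilde T=S$, $m=0$, $\|w_B^T\|_\infty\le3\ell$, and $|w_i^S|\ge3$ on $S\cap B$. W.h.p. $\mathcal G_{\hat T}$ occurs.

On $\mathcal G_S$, Lemma 1(i) and $\|A_B\|_{\infty\to\infty}\le\Gamma$ give
$$\|w_B^{S'}-w_B^T\|_\infty\le6\ell\Gamma\le1$$
for every admissible $S'$. Hence $w_i^{S'}$ has the sign of $w_i^S$ for all $i\in S\cap B$.

Let $D\subseteq S\cap B$, and shift $y$ by $u=\sum_{i\in D}h_i\operatorname{sgn}(w_i^S)\phi_i$ with $h_i\ge0$. This leaves $R(S)$ unchanged. It changes $R(S')$ by
$$2\sum_{i\in D\setminus S'}h_i|w_i^{S'}|+\|P_{S'}^\perp u\|_2^2\ge0.$$
So the shift preserves $\tilde T=S$. The proof of (C2) now gives
$$\mathbb P(\mathcal G_S,\ w_D^S\in\Omega)\le\omega^{2|D|}\,\mathbb E\big[\operatorname{vol}(\Omega)\mathbf 1\{\tilde T=S\}\big].$$

Take $\lambda=\max\{\lambda_-,\max_{j\in B\setminus S}z_j^S\}$, with the corresponding $i_0$, and discard the case $\lambda>3\ell$. Both depend only on $w^S_{B\setminus S}$. They may therefore be used in $\Omega=\Omega_D$ simultaneously for all $D\subseteq S\cap B$. For $S=\hat T$, w.h.p. they are the values $\hat\lambda$ and $i_0$ of (5).

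Sum over $D$ by (C3), and then over $S$. Since $\sum_S\mathbb P(\tilde T=S)=1$, w.h.p. no nonempty $D\subseteq\hat T\cap B$ is critical for $\hat T$.

By (5), $\hat T$ is stable. If $|w_i^{\hat T\setminus D}|\le\hat\lambda+\nu_{|D|}$ held for all $i\in D$, then $D$ would be critical. This proves the lemma. ∎
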